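# A short proof that the maximum entropy learning rule forms equiprobable maps in one dimension, with counterexamples in two

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of Van Hulle's theorem on the Maximum Entropy learning Rule (MER) in one dimension. For any input distribution without atoms, and with the two outer quantization intervals pointing in fixed opposite directions, the averaged rule converges from any initial weights to an ordered lattice of equiprobable neurons. Convergence, ordering and equiprobability all follow from one identity and one quadratic Liapunov function. The corresponding claims about equilibria in higher dimensions are false as stated. We construct arbitrarily large planar equilibria whose weight density is not proportional to the input density, and tangled equilibria that are neutrally stable.

## 1 Introduction

Linsker (1989) showed how topographic maps can be obtained by maximizing mutual information. In the absence of noise, this principle asks that all outputs be used equally often. Van Hulle and Martinez (1993) pursued that goal for scalar quantizers with their Boundary Adaptation Rule. Van Hulle (1997) then proposed MER for lattices of any dimension, and later a kernel-based relative (Van Hulle, 1998).

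His argument for one-dimensional MER has four parts: a cost function for discrete inputs, a Hessian argument for continuous inputs under a modified update scheme, a calculation of the equilibria, and an indirect argument against kinks. Here we replace all four by a single observation: MER is the quantile recursion of Robbins and Monro (1951), multiplied by a constant positive definite matrix.

The closest argument known to us is that of Leonard and Olshevsky (2011) for a different iteration with the same limit, in which sensors on a line jump to weighted medians between their neighbors. They linearize it by means of the distribution function and then estimate eigenvalues, assuming an ordered start and a density bounded above and below. We use the distribution function in a similar way, but need neither the estimate nor these assumptions.

We prove the one-dimensional theorem in full. We do not prove its proposed extension to higher dimensions, which we show to be false as a statement about equilibria.

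## 2 The Learning Rule

Consider a rectangular $d$-dimensional lattice of $N$ neurons with weights $\mathbf w_i\in\mathbb R^d$. Its quantization regions are the quadrilaterals of the lattice, together with the unbounded "overload" regions obtained by prolonging the links at the border. A region $H$ with $n_H$ vertices has a code membership function $\mathbb 1_H$, equal to $2^d/n_H$ on $H$ and to zero elsewhere. Let $S_i$ be the set of regions having neuron $i$ as a vertex. An input $\mathbf v$ produces the update

$$\Delta\mathbf w_i=\eta\sum_{H\in S_i}\mathbb 1_H(\mathbf v)\,Sgn(\mathbf v-\mathbf w_i),\tag{1}$$

where $\eta>0$ and the sign is taken in each coordinate.

*Averaged MER* is the differential equation $d\mathbf w_i/dt=\langle\Delta\mathbf w_i\rangle/\eta$, where the brackets denote the mean over inputs. An *equilibrium* is a lattice for which all these means vanish. Following Van Hulle, we share the probability of a region equally among its vertices, so that the activity of neuron $i$ is

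$$P(i)=\sum_{H\in S_i}\frac{P(H)}{n_H}.\tag{2}$$

When the regions partition the input space, the activities sum to one. Their entropy attains its upper bound $\log N$ exactly when they are all equal.

For $d=1$ we put $w_0=-\infty$ and $w_{N+1}=+\infty$. For $1\le j\le N+1$, the region $H_j$ is the interval between $w_{j-1}$ and $w_j$, in whichever order these occur. Thus the overload intervals have fixed directions, as in Van Hulle's one-dimensional equations. The alternative convention is discussed at the end of Appendix 1.

We assume that the input distribution function $F$ is continuous. This is his assumption that an input falls on a region boundary with probability zero, wherever the weights may be. No density is required.

## 3 Entropy Maximization in One Dimension

Let $z_i$ equal 1 if $v<w_i$ and 0 otherwise, and let $q_i=(2i-1)/(2N)$. The Robbins–Monro recursion for the $q_i$-quantile is $\Delta w_i=-\eta(z_i-q_i)$. We show in Appendix 1 that, for every ordering of the weights, MER is

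$$\Delta\mathbf w=-\eta\,L(\mathbf z-\mathbf q),\tag{3}$$

where $\mathbf w=(w_1,\dots,w_N)$ and $L$ is a fixed positive definite matrix. Consequently, the distance from $\mathbf w$ to the quantiles, in the norm defined by $L^{-1}$, decreases under averaged MER.

This yields the main theorem (Proposition 1 and Corollary 1). Kinks need no separate treatment, since the quantiles are ordered. The same function also proves almost sure convergence of the stochastic rule, for independent inputs and the usual decreasing learning rates (Proposition 2).

## 4 Higher-Dimensional Lattices

For general $d$, Propositions 5 and 6 of Van Hulle (1997) assert that the weight density $\lambda$ at convergence is proportional to the input density $p$ for large $N$, and that tangled lattices are not stable. His arguments concern the equilibria of the averaged rule. In Appendix 2 we establish the following.

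- Equilibria whose weights form an ordered, axis-parallel grid do have equiprobable neurons (Proposition 3).
- For one fixed, piecewise analytic planar density, there are arbitrarily large untangled equilibria with $\lambda\propto p^{2/3}$ on a band where $p$ is not constant (Proposition 4).
- For one fixed, bounded planar density with a Cantor-type support, there are arbitrarily large tangled equilibria that are stable in Liapunov's sense (Proposition 5).

We do not claim that these equilibria attract nearby lattices. Nor do we decide how the stochastic rule behaves for $d\ge2$, or whether a tangle can be stable when $p$ is positive everywhere.

## Appendix 1: Convergence of 1-dimensional MER

We use the one-dimensional conventions of Section 2. Let $\mathcal Q$ be the set of vectors $\mathbf a\in\mathbb R^N$ with $F(a_i)=q_i=(2i-1)/(2N)$ for all $i$. It is non-empty because $F$ is continuous.

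**Proposition 1:** For every continuous $F$ and all initial weights, every solution of averaged MER converges to a point of $\mathcal Q$.

*Proof:* The value of $\mathbb 1_{H_j}$ on $H_j$ is $c_j=2$ for $j=1,N+1$, and $c_j=1$ otherwise. Recall that $z_i$ indicates the event $v<w_i$, so that $z_0=0$ and $z_{N+1}=1$. With probability one, $v$ differs from every weight. Then $z_j-z_i$ equals $Sgn(v-w_i)$ if $v$ lies between $w_i$ and $w_j$, and zero if it does not. Hence eq. (1) reads

$$\Delta w_i=\eta\,[\,c_{i+1}(z_{i+1}-z_i)-c_i(z_i-z_{i-1})\,].\tag{4}$$

Put $q_0=0$ and $q_{N+1}=1$. Since $c_j(q_j-q_{j-1})=1/N$ for every $j$, we may replace each $z_j$ in eq. (4) by $z_j-q_j$. This gives eq. (3), with $L$ the symmetric matrix of the positive definite form

$$\mathbf x^TL\mathbf x=\sum_{j=1}^{N+1}c_j(x_j-x_{j-1})^2,\qquad x_0=x_{N+1}=0.$$

Now $\langle z_i\rangle=F(w_i)$. The averaged rule therefore has a bounded, continuous right-hand side, and its solutions exist for all time. For $\mathbf a\in\mathcal Q$ define

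$$E_{\mathbf a}(\mathbf w)=(\mathbf w-\mathbf a)^TL^{-1}(\mathbf w-\mathbf a).$$

By eq. (3),

$$\frac{dE_{\mathbf a}}{dt}=-2G_{\mathbf a}(\mathbf w),\qquad G_{\mathbf a}(\mathbf w)=\sum_{i=1}^N(w_i-a_i)\big(F(w_i)-F(a_i)\big).\tag{5}$$

As $F$ is non-decreasing, the continuous function $G_{\mathbf a}$ is non-negative and vanishes only on $\mathcal Q$. Thus $E_{\mathbf a}$ is non-increasing, $\mathbf w(t)$ is bounded, and $\int_0^\infty G_{\mathbf a}\,dt<\infty$. It follows that $\mathbf w(t)$ has a limit point $\mathbf b\in\mathcal Q$ as $t\to\infty$. Taking $\mathbf a=\mathbf b$, we see that $E_{\mathbf b}$ is non-increasing and tends to zero along a subsequence. Hence $\mathbf w(t)\to\mathbf b$. QED.

(Recentering at a limit point is a standard device; see Opial, 1967.)

**Corollary 1:** After a finite time the lattice has no kinks. In the limit, $P(1)=\dots=P(N)=1/N$, so the entropy is $\log N$. The empirical distribution function of the limiting weights differs from $F$ by at most $1/(2N)$.

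*Proof:* The values $F(b_i)=q_i$ increase strictly, so $b_1<\dots<b_N$, and the same inequalities hold near $\mathbf b$. In the limit $P(H_j)/n_{H_j}=1/(2N)$ for every $j$, so eq. (2) gives $P(i)=1/N$. If exactly $i$ limiting weights are at most $x$, then $q_i\le F(x)\le q_{i+1}$, whence $|F(x)-i/N|\le1/(2N)$. QED.

Since $L$ is invertible, the equilibria are exactly the points of $\mathcal Q$. The limiting activities are therefore always unique, and the limiting weights are unique whenever the quantiles are.

The next result strengthens the theorem and is not needed for it. Its proof uses the supermartingale method of Robbins and Siegmund (1971).

**Proposition 2:** Let the inputs be independent with a common continuous distribution function $F$. Let the learning rates be positive numbers with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Then, from any initial weights, MER converges almost surely to a point of $\mathcal Q$.

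*Proof:* Let $C$ be the maximum of $(\mathbf z-\mathbf q)^TL(\mathbf z-\mathbf q)$ over $\mathbf z\in\{0,1\}^N$. By eq. (3), the conditional mean increment of $E_{\mathbf a}$ at step $t$ is at most $-2\eta_tG_{\mathbf a}+C\eta_t^2$. Thus

$$E_{\mathbf a}(\mathbf w(t))+2\sum_{r<t}\eta_rG_{\mathbf a}(\mathbf w(r))+C\sum_{r\ge t}\eta_r^2$$

is a non-negative supermartingale, and converges almost surely. Hence, almost surely, $E_{\mathbf a}$ converges and $\liminf G_{\mathbf a}=0$, simultaneously for all $\mathbf a$ in a countable dense subset of $\mathcal Q$. Since $\sqrt{E_{\mathbf a}}$ is the distance to $\mathbf a$ in a fixed norm, $E_{\mathbf a}$ then converges for every $\mathbf a\in\mathcal Q$. As before, there is a limit point $\mathbf b\in\mathcal Q$, and $E_{\mathbf b}\to0$. QED.

*Remark on the overload intervals.* One could instead let each overload interval prolong the adjacent link, so that its direction depends on the weights. Suppose that $N\ge3$, that the input has a bounded density $p$, and that both end links initially have non-zero length. Write $u_i=F(w_i)$. While $w_1<w_2$, eq. (4) gives

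$$\frac{d}{dt}(w_2-w_1)=u_1+u_3-3(u_2-u_1)\ge-3\,(\sup p)\,(w_2-w_1).$$

This link therefore never shrinks to zero, and by symmetry neither end link ever reverses. If the overload intervals initially point in opposite directions, Proposition 1 applies, after reversing the numbering if necessary. If they point the same way, they do so forever, and the lattice never becomes ordered. Ordering from *all* initial weights thus fails under this alternative convention.

## Appendix 2: Equilibria of higher-dimensional MER

We begin with a case in which equiprobability survives. The second assertion below parallels the grid equilibria found by Fort and Pagès for Kohonen's algorithm (see Cottrell *et al.*, 1998, Theorem 10).

**Proposition 3:** Let the input have continuous marginal distribution functions. If the weights of an equilibrium form a Cartesian product of $d$ strictly increasing sequences, then $P(i)=1/N$ for all $i$. If the input coordinates are independent, every product of one-dimensional equilibria is an equilibrium.

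*Proof:* Give each region $H$ the mass $P(H)/n_H$. The $k$th component of $\langle\Delta\mathbf w_i\rangle$ vanishes exactly when the two halves of $S_i$ in direction $k$ have equal mass, namely $P(i)/2$. Adjacent neurons share such a half, so their activities are equal. The lattice is connected and the activities sum to one, which proves the first assertion. In the second case every region has mass $1/(2^dN)$, so all halves balance. QED.

Both counterexamples are sheared grids. In the coordinates $s=v_1-v_2$ and $y=v_2$, take a product density and a lattice with $M$ columns and $n$ rows:

$$p(\mathbf v)=\rho(s)\,\sigma(y),\qquad \mathbf w_{jk}=(s_j+y_k,\;y_k).$$

Here $s_1<s_2$, $s_{M-1}<s_M$, and $y_k$ is a $(2k-1)/(2n)$-quantile of $\sigma$.

In these coordinates every region, including the overload regions, is a product of intervals. The code membership functions in $S_{jk}$ therefore sum to $\alpha_j(s)\beta_k(y)$, where $\alpha_j$ and $\beta_k$ are the corresponding one-dimensional sums. Define

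$$D_k(\xi)=\int\beta_k(y)\,\sigma(y)\,Sgn(y-y_k+\xi)\,dy.$$

The rows form a one-dimensional equilibrium, so $D_k(0)=0$. Consequently

$$D_k(\xi)=2\int_{y_k-\xi}^{y_k}\beta_k\,\sigma\,dy,\qquad \langle\Delta\mathbf w_{jk}\rangle=\eta\left(\int\alpha_j(s)\,\rho(s)\,D_k(s-s_j)\,ds,\;\;0\right).\tag{6}$$

**Proposition 4:** Let $\rho(s)\propto s^{-3/2}$ on $[1,2]$, and let $\sigma(y)=2^{-l-1}$ for $l-1\le|y|<l$, $l=1,2,\dots$. For every $n=2^m\ge4$ there is an untangled $n\times n$ equilibrium such that, as $n\to\infty$, the weight distribution converges to the density

$$\lambda=\frac{\sigma(y)}{s\ln2},\qquad 1\le s\le2.$$

In particular, $\lambda/p$ is not constant. Moreover, the ratio of the activities in columns $2$ and $n-1$ tends to $\sqrt2$.

*Proof:* We first show that $\beta_k\sigma$ is constant, almost everywhere, within distance $2/n$ of $y_k$. Since $P(y>l)=2^{-l-1}$, the outer rows lie at $\pm m$, and the jumps of $\sigma$ between them occur at quantile levels that are multiples of $1/n$. The rows lie at odd multiples of $1/(2n)$, and $\sigma\le1/4$. Each row is therefore at least $2/n$ away from these jumps and from the other rows. On crossing $\pm m$ outwards, $\sigma$ is halved while $\beta_k$ is doubled, and the next jump is at distance 1. This proves the claim. By eq. (6), $D_k(\xi)$ is proportional to $\xi$ for $|\xi|\le2/n$.

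Next consider the even function

$$\psi(\theta)=\int_1^{e^\theta}(x-1)\,x^{-3/2}\,dx=4\big(\cosh(\theta/2)-1\big).$$

By the intermediate value theorem there are $0<\delta<\theta$ with

$$\psi(\theta)=2\psi(\delta),\qquad 2\delta+(n-1)\theta=\ln2.$$

Put $s_j=e^{\delta+(j-1)\theta}$. Consecutive terms of the sequence $1,s_1,\dots,s_n,2$ differ by at most $2\theta\le2\ln2/(n-1)\le2/n$. The first component of the mean update in eq. (6) is therefore proportional to

$$\int_1^2\alpha_j(s)\,(s-s_j)\,s^{-3/2}\,ds.$$

Substitute $s=s_jx$. For $1<j<n$ this integral equals $\sqrt{s_j}\,[\psi(\theta)-\psi(-\theta)]=0$. For $j=1,n$ it equals $\pm\sqrt{s_j}\,[\psi(\theta)-2\psi(\delta)]=0$. The lattice is thus an equilibrium, border included.

The numbers $\ln s_j$ become uniformly distributed on $[0,\ln2]$, and the rows become distributed according to $\sigma$. This gives $\lambda$. Finally, for $1<j<n$, eq. (2) gives the activity

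$$\frac1{2n}\int_{s_je^{-\theta}}^{s_je^{\theta}}\rho\,ds\;\propto\;s_j^{-1/2},$$

and $s_2\to1$, $s_{n-1}\to2$. QED.

For the last example, let $K$ be the Smith–Volterra–Cantor set. It is obtained from $[0,1]$ by removing, at each step $l\ge1$, an open interval of length $4^{-l}$ from the middle of each of the $2^{l-1}$ remaining intervals. It is compact and nowhere dense, and has measure $1/2$.

**Proposition 5:** Let $\rho$ and $\sigma$ both be the uniform density on $K$. There are tangled lattices, with arbitrarily many rows and columns and with an overlap of positive probability, such that every sufficiently close lattice is an equilibrium. In particular, they are stable in Liapunov's sense. There are also untangled lattices with the same stability property. In both families, the fraction of weights in the strip $3/8<s<5/8$, where $p=0$, tends to $1/4$.

*Proof:* Let $n=2^m\ge2$. Place the rows at the midpoints of the $n$ intervals removed at step $m+1$. By symmetry these are the required quantiles, and they lie at distance $\gamma=1/(8n^2)$ from $K$. By eq. (6), $D_k$ vanishes on $[-\gamma,\gamma]$.

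Put $h=\gamma/4$ and $M=1/h-1$, and choose $s_j\notin K$ with $|s_j-jh|<h/4$. This gives the untangled lattice. The probability outside $[s_2,s_{M-1}]$ is at most $9h<1$, so some interval $[s_j,s_{j+1}]$ with $2\le j\le M-2$ has positive probability. Exchanging its two endpoints gives the tangled lattice, in which the corresponding strip is covered three times.

In either lattice, $|s-s_j|<3h<\gamma$ whenever $s\in K$ and $\alpha_j(s)\ne0$. By eq. (6), both lattices are equilibria.

The support of $p$ is compact and misses the lines $s=s_j$ and $y=y_k$, which contain all region boundaries. On the part of the support covered by $S_{jk}$, both components of $\mathbf v-\mathbf w_{jk}$ have absolute value at least $\gamma-3h>0$. A sufficiently small change of the weights therefore alters no term of eq. (1), for any input in the support. Hence every nearby lattice is also an equilibrium.

Finally, the $s_j$ become uniformly distributed on $[0,1]$, whereas $K$ misses $(3/8,5/8)$. QED.
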